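\documentclass[12pt]{article}
\usepackage{natbib,bm,amsmath,amssymb,amsthm}
\renewcommand{\baselinestretch}{1.1}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\cP}{\mathcal{P}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\begin{document}

\begin{center}
{\large\bf Design Consistency of Orthogonal Series Density Estimators:\\ A Correction and a Short Proof}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Ye, Liang and Ahmad (2017) state that their series density estimator for complex surveys is design-unbiased and has a vanishing design variance. We show that the variance statement is false as printed, and that one condition on the sampling weights is missing. For noninformative designs, the corrected theorem is proved by expanding a single square, which gives the expected design variance exactly. The added condition is shown to be necessary. We also give a version for informative designs and a corrected form of asymptotic normality.
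\end{abstract}

\section{Introduction}
Density estimation from survey data has to allow for unequal selection probabilities and for dependence between selections. Weighted kernel estimators were studied by \cite{BS99} and \cite{BL05}, and recently by \cite{KV25}. \cite{YLA17}, henceforth YLA, introduced a weighted orthogonal series density estimator (OSDE).

The main theorem of YLA, their Theorem 1, assumes that the density is square integrable, that the shrinking coefficients are square summable, and that the inclusion probabilities satisfy
\begin{equation}\label{delta}
\delta=N^{-2}\sum_{i\ne k}\frac{\pi_{ik}}{\pi_i\pi_k}-1\rightarrow0 .
\end{equation}
It concludes that the OSDE is design-unbiased and that its design variance tends to zero. The proof computes the variance of each Fourier coefficient, and three of its steps are invalid. It omits the covariances between coefficients. It replaces individual population values, which are constants under the design, by their average. It also evaluates the second moment of a weighted inclusion indicator as $1$ instead of $\pi_i^{-1}$. The last step loses the quantity
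\begin{equation}\label{tau}
\tau=N^{-2}\sum_{i=1}^N(\pi_i^{-1}-1),
\end{equation}
which (\ref{delta}) does not control. We know of no other proof of the theorem and of no earlier correction.

The idea of our proof is to sum over frequencies before taking any moment. The OSDE then becomes a single \cite{HT52} mean, whose expected variance has a diagonal part governed by $\tau$ and an off-diagonal part governed by $\delta$. Both ingredients are classical. The kernel form of a series estimator appears in \cite{WB79}, among others. Averaging a design variance over a model is the anticipated variance calculation of \cite{GJ65} and \cite{IF82}. Sufficient conditions for consistency of Horvitz-Thompson means were given by \cite{R82}, \cite{C14} and \cite{DS20}, and for curves by \cite{CCGL10}. The number $1/\tau$ is used as an effective sample size by \cite{KV25}.

In this paper, we do not prove the YLA theorem as printed, because it is false (Example \ref{ex1}). We prove it for noninformative designs under the added condition $\tau\to0$, with the original assumptions on the density and the coefficients. The variance conclusion holds at almost every point, and at every point if the density is bounded or the coefficients are summable. The proof needs no moments of Fourier coefficients and no limit theorem. The rest of the paper shows that none of these restrictions can simply be dropped, and gives what remains true without them. Counterexamples are in Section 4, and the proofs are collected in the appendix.

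\section{Notations}
Let $U=\{1,\ldots,N\}$. Under the superpopulation $\xi$, the values $x_1,\ldots,x_N$ are independent with density $f$ on $[0,1]$. A design $\cP$ selects $s\subset U$, not necessarily of fixed size. Write $I_i$ for the indicator of $i\in s$, and put $\pi_i=\E_\cP I_i>0$, $\pi_{ik}=\E_\cP I_iI_k$ and $d_i=1/\pi_i$. In particular, $\pi_{ii}=\pi_i$.

The operators $\E_\cP$ and $\Var_\cP$ hold the population and any design variables fixed, and $\E_C=\E_\xi\E_\cP$ is the combined expectation. The design is {\it noninformative} if it is a nonrandom distribution on the subsets of $U$, so that $s$ is independent of the $x_i$. Limits are taken as $N\to\infty$.

\section{Main Results}
Let $\varphi_j(x)=\sqrt2\cos(\pi jx)$, and let $w_j\in[0,1]$ be fixed. Throughout, as in YLA, we assume
\[
f\in L_2,\qquad W=\sum_{j\ge1}w_j^2<\infty .
\]
The OSDE is $\hat f(x)=1+\sum_{j\ge1}w_j\hat\theta_j\varphi_j(x)$, where $\hat\theta_j=N^{-1}\sum_{i\in s}d_i\varphi_j(x_i)$. Its population version $f_U$ has $N^{-1}\sum_{i\in U}\varphi_j(x_i)$ in place of $\hat\theta_j$. Equivalently,
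\begin{equation}\label{kernel}
\hat f(x)=1+\frac1N\sum_{i\in U}I_id_iK(x,x_i),\qquad
f_U(x)=1+\frac1N\sum_{i\in U}K(x,x_i),
\end{equation}
where $K(x,y)=\sum_{j\ge1}w_j\varphi_j(x)\varphi_j(y)$.

To fix the meaning of an infinite sum, let $g$ be a finite, even, $2$-periodic Borel version of the $L_2$ sum $\sum_jw_j\cos(\pi jt)$, taken continuous if $\sum_jw_j<\infty$. Set $K(x,y)=g(x-y)+g(x+y)$. For every $x$, the series for $K(x,\cdot)$ converges to this function in $L_2[0,1]$, and hence in $L_1(f(y)dy)$ by the Cauchy-Schwarz inequality. So the series for $\hat f(x)$ and $f_U(x)$ converge in mean to (\ref{kernel}). The kernel is symmetric, and Parseval's identity gives
\begin{equation}\label{parseval}
\int_0^1K(x,y)^2dy=\sum_{j\ge1}w_j^2\varphi_j(x)^2\le2W\quad\mbox{for every }x.
\end{equation}

Put $\Gamma_\cP(x)=\Var_\cP[\hat f(x)]$ and $m_r(x)=\E_\xi[K(x,x_1)^r]$ for $r=1,2$. The mean $m_1(x)$ is always finite. We call $x$ {\it regular} if $m_2(x)<\infty$. The first theorem is the corrected form of the YLA theorem.

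\begin{theorem}\label{thm1}
Suppose the design is noninformative. Then $\E_\cP[\hat f(x)]=f_U(x)$ for every $x$, and at every regular $x$,
\begin{equation}\label{identity}
\E_\xi[\Gamma_\cP(x)]=\tau\,m_2(x)+(\delta+N^{-1})\,m_1(x)^2 .
\end{equation}
Hence, if $\delta\to0$ and $\tau\to0$, then $\Gamma_\cP(x)\to0$ in $\xi$-mean at every regular $x$. Almost every $x$ is regular. Every $x$ is regular if $f$ is bounded or $\sum_jw_j<\infty$.
\end{theorem}

The variance $\Gamma_\cP(x)$ depends on the random population, so a mode of convergence has to be specified; YLA leave it implicit. The last sentence of the theorem covers all densities in their Sobolev classes and all truncated series.

For a design of fixed size $n$ with $\pi_i=n/N$, we have $\sum_{i\ne k}\pi_{ik}=n(n-1)$, so $\delta=-1/n$ and $\tau=1/n-1/N$. In this case the added condition already follows from $\delta\to0$. More generally, it holds whenever $N\min_i\pi_i\to\infty$. The next theorem shows that it is necessary, even for convergence in probability.

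\begin{theorem}\label{thm2}
Suppose the design is noninformative, $\delta\to0$ and $m_2(x)>0$. If $\Gamma_\cP(x)\to0$ in $\xi$-probability, then $\tau\to0$.
\end{theorem}

If $m_2(x)=0$, then (\ref{identity}) gives $\Gamma_\cP(x)=0$ almost surely. Thus, for noninformative designs and regular points, Theorem \ref{thm1} covers every case in which the assumptions and the conclusion of YLA both hold.

When selection depends on the population values, cancellation inside $\delta$ can hide a large variance (Example \ref{ex3}). The usual remedy, in the spirit of \cite{R82} and \cite{C14}, is to take absolute values. Define
\[
\Delta=N^{-2}\sum_{i,k\in U}|\pi_{ik}d_id_k-1| .
\]

\begin{theorem}\label{thm3}
For every design and every realized population, $\hat f$ is design-unbiased for $f_U$, and
\[
\int_0^1\Gamma_\cP(x)\,dx\le2W\Delta .
\]
If $\sum_jw_j<\infty$, then $\sup_x\Gamma_\cP(x)\le4(\sum_jw_j)^2\Delta$. If $\pi_{ik}\le\pi_i\pi_k$ for all $i\ne k$, then $\Delta\le2\tau$.
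\end{theorem}

The last case includes Poisson sampling and stratified simple random sampling, even when the probabilities or the strata depend on the $x_i$. The following corollary shows that consistency itself, unlike convergence of the variance, has no exceptional points.

\begin{corollary}\label{cor1}
Suppose that the design is noninformative with $\delta\to0$ and $\tau\to0$, or that it is arbitrary with $\E_\xi\Delta\to0$. Then $\E_C|\hat f(x)-f_U(x)|\to0$ for every $x\in[0,1]$.
\end{corollary}

The normal limits in Theorems 2 and 3 of YLA also fail as printed (Example \ref{ex4}). We give a replacement for a narrower class of designs. Let $\bm a$ and $\bm b$ be the vectors with entries
\[
a_i=I_id_i/N,\qquad b_i=(I_id_i-1)/N .
\]
Let $\bm b'$ be computed from a second, independent sample, and let $\|\cdot\|$ be the Euclidean norm.

\begin{theorem}\label{thm4}
Suppose the design is noninformative and $\sum_{i\in s}d_i=N$ for every possible sample. Let $x$ be regular, with $\sigma^2=m_2(x)-m_1(x)^2>0$.

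{\rm(a)} Suppose $\|\bm b\|>0$, and both $\max_i|b_i|/\|\bm b\|$ and $\langle\bm b,\bm b'\rangle/(\|\bm b\|\|\bm b'\|)$ tend to zero in probability. Then, with $\Phi$ the standard normal distribution function, for every $t$,
\[
P_\cP\left\{\frac{\hat f(x)-f_U(x)}{\sigma\|\bm b\|}\le t\right\}\to\Phi(t)\quad\mbox{in $\xi$-probability}.
\]

{\rm(b)} Suppose $\max_ia_i/\|\bm a\|\to0$ in probability. Then, under the combined space,
\[
\frac{\hat f(x)-1-m_1(x)}{\sigma\|\bm a\|}\xrightarrow{L}N(0,1).
\]
\end{theorem}

The center $1+m_1(x)$ is the smoothed density, which in general differs from $f(x)$. The design conditions hold for simple random sampling without replacement (SRSWOR) when $n\to\infty$ and $N-n\to\infty$. Indeed, in that case $\|\bm b\|^2=\tau$ and
\[
\frac{\max_ib_i^2}{\tau}\le\frac1{\min(n,N-n)},\qquad
\frac{\E_\cP\langle\bm b,\bm b'\rangle^2}{\tau^2}=\frac1{N-1},\qquad
\frac{\max_ia_i^2}{\|\bm a\|^2}=\frac1n .
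\]

\section{Counterexamples}
Each example has a fixed sample size and satisfies $f\in L_2$, $W<\infty$ and $\delta\to0$. Except in Example \ref{ex2}, we take $w_1=1$ and $w_j=0$ for $j>1$, so that $K(0,y)=2\cos(\pi y)$. The first example exploits very small inclusion probabilities, a weakness of Horvitz-Thompson estimation made familiar by \cite{B71}.

\begin{example}[The printed theorem is false]\label{ex1}
Let $f(y)=1+\cos(\pi y)$, so that $m_1(0)=1$. Let $N=2m\ge8$ and $n=\lfloor\sqrt N\rfloor$, and split $U$ into two fixed halves $A_1,A_2$. Put $p_2=N^{-2}$ and $p_1=1-p_2$. Draw $(n_1,n_2)$ from the multinomial distribution with parameters $(n;p_1,p_2)$, and then draw $n_h$ units from $A_h$ by SRSWOR. This design is noninformative and has size $n$.

For $i\in A_h$ we have $\pi_i=np_h/m$. The expected number of ordered pairs of distinct sampled units in $A_h\times A_l$ is $n(n-1)p_hp_l$, also when $h=l$. Each of the four blocks therefore contributes $m^2(1-1/n)$ to the sum in (\ref{delta}), and $\delta=-1/n\to0$.

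With probability at least $1-np_2\to1$, the whole sample lies in $A_1$, and then
\[
\hat f(0)=1+\frac1{2p_1n}\sum_{i\in s}K(0,x_i).
\]
By the law of large numbers, $\hat f(0)\to3/2$ and $f_U(0)\to2$ in combined probability. Hence
\[
\Gamma_\cP(0)\ge\tfrac1{16}P_\cP\{|\hat f(0)-f_U(0)|>1/4\},
\]
and the right side tends to $1/16$ in $\xi$-probability. The variance does not vanish, and the estimator is inconsistent.

The example also meets the condition of \cite{H64} that YLA use to motivate (\ref{delta}). Here $1-\pi_{ik}d_id_k$ equals $1/n$ across halves and $(m-n)/\{n(m-1)\}$ within a half, while $\max_i\pi_i\to0$ and $\sum_i\pi_i(1-\pi_i)\sim n$.
\end{example}

\begin{example}[Exceptional points occur]\label{ex2}
Let $f(y)=\frac23y^{-1/3}$, and define $w_j$ by $1+\sum_{j\ge1}w_jz^j=(1-z)^{-1/3}$. Then $0<w_j=\prod_{l\le j}\{1-2/(3l)\}\le j^{-2/3}$, so $W<\infty$. The Abel means of the series for $K(0,\cdot)$ converge to it in $L_2$. Therefore, for almost every $y$,
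\[
K(0,y)=2\,\mathrm{Re}\,(1-e^{\mathrm i\pi y})^{-1/3}-2\ge\sqrt3\,(\pi y)^{-1/3}-2 .
\]
The inequality holds because $1-e^{\mathrm i\pi y}$ has modulus at most $\pi y$ and argument in $[-\pi/2,\pi/2]$. Thus $m_2(0)=\infty$.

Since $m_1(0)$ is finite, the law of large numbers shows that the finite population variance $S_N^2$ of the values $K(0,x_i)$ tends to infinity in probability. Choose nonrandom $n\le N/2$ tending to infinity so slowly that $S_N^2/n\to\infty$ in probability. Under SRSWOR, $\delta\to0$ and $\tau\to0$, but $\Gamma_\cP(0)=(1/n-1/N)S_N^2\to\infty$ in probability.
\end{example}

\begin{example}[Informative designs need more]\label{ex3}
Let $f=1$ and $N=2n$. Select either the $n$ smallest or the $n$ largest values, each with probability $1/2$. Then $\delta=-1/n$ and $\tau=1/N$. The population median tends to $1/2$, so for both samples
\[
|\hat f(0)-f_U(0)|\to\int_0^12|\cos(\pi y)|\,dy=4/\pi
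\]
in $\xi$-probability. Hence $\Gamma_\cP(0)\to16/\pi^2$.
\end{example}

\begin{example}[The printed normal limits are false]\label{ex4}
Let $f=1$, and use SRSWOR with $n\to\infty$ and $n/N\to0$. The classical central limit theorem gives $\sqrt n\{\hat f(0)-f(0)\}\xrightarrow{L}N(0,2)$ under the combined space. The same holds with $f_U(0)$ in place of $f(0)$, since they differ by $O_P(N^{-1/2})$. The variance expressions displayed in Theorems 2 and 3 of YLA are $O(1/N)$ here. Both of their ratios therefore diverge in absolute value, even if the denominators are replaced by their square roots.
\end{example}

\section{Conclusion}
Treating the OSDE as one weighted mean reduces its design consistency to the identity (\ref{identity}). The identity explains the role of $\delta$ and exposes the missing term $\tau$. Under the assumptions of YLA, for a noninformative design and a point with $0<m_2(x)<\infty$, the design variance vanishes if and only if $\tau\to0$. We have not treated data driven coefficients or minimax risk. The YLA results on those topics use the same variance calculation and should be revisited.

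\section*{Appendix}
Fix $x$ and write $y_i=K(x,x_i)$. Recall that $b_i=(I_id_i-1)/N$.

\subsection*{Proof of Theorem \ref{thm1}}
\begin{proof}
By (\ref{kernel}), $\hat f(x)-f_U(x)=\sum_ib_iy_i$. Since $\E_\cP b_i=0$, the estimator is design-unbiased, and
\begin{equation}\label{square}
\Gamma_\cP(x)=\sum_{i,k}c_{ik}y_iy_k,\qquad c_{ik}=\E_\cP(b_ib_k)=N^{-2}(\pi_{ik}d_id_k-1).
\end{equation}
The $c_{ik}$ are nonrandom. Those with $i=k$ sum to $\tau$, and those with $i\ne k$ sum to $\delta+N^{-1}$. At a regular point, $\E_\xi(y_iy_k)$ equals $m_2(x)$ for $i=k$ and $m_1(x)^2$ for $i\ne k$. This proves (\ref{identity}), and the convergence follows.

By (\ref{parseval}), symmetry and Tonelli's theorem, $\int_0^1m_2(x)dx\le2W$, so almost every $x$ is regular. If $f$ is bounded, then $m_2(x)\le2W\sup f$ by (\ref{parseval}). If $\sum_jw_j<\infty$, then $|K|\le2\sum_jw_j$. In either case every $x$ is regular.
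\end{proof}

\subsection*{Proof of Theorem \ref{thm2}}
\begin{proof}
If $y_1$ is almost surely constant, then $\Gamma_\cP(x)=m_2(x)(\tau+\delta+N^{-1})$, and the claim follows. Otherwise, we use the standard symmetrization argument with the Paley-Zygmund inequality, which states that
\[
P(Y\ge\E Y/2)\ge\frac{(\E Y)^2}{4\E Y^2}\quad\mbox{if }Y\ge0\mbox{ and }0<\E Y^2<\infty .
\]
Let $\bm y'$ be an independent copy of $\bm y=(y_i)$, and put $\bm z=\bm y-\bm y'$. Choose $t>0$ with $p=P(|z_1|\ge t)>0$. Neither $t$ nor $p$ depends on $N$. The form $q(\bm u)=\sum_{i,k}c_{ik}u_iu_k$ is positive semidefinite, so $q(\bm z)\le2q(\bm y)+2q(\bm y')\to0$ in probability.

Given all the $|z_i|$, the signs of the nonzero $z_i$ are independent and fair. So $q(\bm z)$ has conditional mean $V=\sum_ic_{ii}z_i^2$. Since $c_{ik}^2\le c_{ii}c_{kk}$, its conditional second moment is
\[
V^2+2\sum_{i\ne k}c_{ik}^2z_i^2z_k^2\le3V^2 .
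\]
Hence $q(\bm z)\ge V/2$ with conditional probability at least $1/12$.

Next, $V\ge t^2R$, where $R=\sum_ic_{ii}1\{|z_i|\ge t\}$. We have $0\le R\le\tau$ and $\E R=p\tau$, so $\E R^2\le p\tau^2$ and $P(R\ge p\tau/2)\ge p/4$. The two probability bounds are trivial when $V=0$ and $\tau=0$, respectively. Together they give
\[
P\{q(\bm z)\ge t^2p\tau/4\}\ge p/48\quad\mbox{for every }N.
\]
Since $q(\bm z)\to0$ in probability, $\tau\to0$.
\end{proof}

\subsection*{Proof of Theorem \ref{thm3}}
\begin{proof}
Unbiasedness and (\ref{square}) were derived with the population fixed, so they hold for every design. Also, $\sum_{i,k}|c_{ik}|=\Delta$. By (\ref{parseval}) and the Cauchy-Schwarz inequality, $\int_0^1|K(x,x_i)K(x,x_k)|dx\le2W$. Integrating (\ref{square}) gives the first bound. The second follows from $|K|\le2\sum_jw_j$. Finally, if $c_{ik}\le0$ for all $i\ne k$, then
\[
\Delta=2\tau-\sum_{i,k}c_{ik}=2\tau-\E_\cP\Big(\sum_ib_i\Big)^2\le2\tau .\qedhere
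\]
\end{proof}

\subsection*{Proof of Corollary \ref{cor1}}
\begin{proof}
We truncate, as in the usual proof of the weak law of large numbers. Fix $M>0$ and put $\tilde y_i=y_i1\{|y_i|\le M\}$. Expanding as in (\ref{square}), we find that $\E_C(\sum_ib_i\tilde y_i)^2$ is at most $M^2(\tau+|\delta|+N^{-1})$ in the first case and at most $M^2\E_\xi\Delta$ in the second. It therefore tends to zero. Since $\E_\cP|b_i|\le2/N$,
\[
\limsup_{N\to\infty}\E_C\Big|\sum_ib_iy_i\Big|\le2\,\E_\xi\big[|y_1|1\{|y_1|>M\}\big].
\]
The right side tends to zero as $M\to\infty$, because $y_1$ is integrable.
\end{proof}

\subsection*{Proof of Theorem \ref{thm4}}
\begin{proof}
Put $e_i=\{y_i-m_1(x)\}/\sigma$. If nonrandom vectors $\bm u$ satisfy $\|\bm u\|\to1$ and $\max_i|u_i|\to0$, then
\begin{equation}\label{clt}
\sum_iu_ie_i\xrightarrow{L}N(0,1).
\end{equation}
This is Lindeberg's theorem, since for each $\eta>0$,
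\[
\sum_i\E\big[u_i^2e_i^21\{|u_ie_i|>\eta\}\big]\le\|\bm u\|^2\,\E\big[e_1^21\{|e_1|\max_i|u_i|>\eta\}\big]\to0 .
\]
The limit (\ref{clt}) also holds for random $\bm u$, independent of the $e_i$, if the two conditions hold in probability. To see this, pass to subsequences along which they hold almost surely, and condition on $\bm u$.

Since $\sum_ia_i=1$, the choice $\bm u=\bm a/\|\bm a\|$ proves (b).

For (a), we use the device of two independent randomizations from \cite{H52}. Since $\sum_ib_i=0$, the ratio in (a) is $Z=\sum_ib_ie_i/\|\bm b\|$. Define $Z'$ in the same way from $\bm b'$ and the same population. Apply (\ref{clt}) to $\bm u=\alpha\bm b/\|\bm b\|+\beta\bm b'/\|\bm b'\|$, where $\alpha^2+\beta^2=1$. By the Cram\'er-Wold theorem, $(Z,Z')$ converges to a pair of independent standard normal variables. Hence $G=P_\cP(Z\le t)$ satisfies
\[
\E_\xi G=P_C(Z\le t)\to\Phi(t),\qquad \E_\xi G^2=P_C(Z\le t,\,Z'\le t)\to\Phi(t)^2 .
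\]
Thus $\E_\xi\{G-\Phi(t)\}^2\to0$.
\end{proof}

\begin{thebibliography}{99}
\bibitem[Basu(1971)]{B71} Basu, D. (1971), `An essay on the logical foundations of survey sampling, part one', in {\it Foundations of Statistical Inference}, Toronto: Holt, Rinehart and Winston, 203--242.

\bibitem[Bellhouse and Stafford(1999)]{BS99} Bellhouse, D. and Stafford, J. (1999), `Density estimation from complex surveys', {\it Statistica Sinica} {\bf 9}, 407--424.

\bibitem[Buskirk and Lohr(2005)]{BL05} Buskirk, T. and Lohr, S. (2005), `Asymptotic properties of kernel density estimation with complex survey data', {\it Journal of Statistical Planning and Inference} {\bf 128}, 165--190.

\bibitem[Cardot et al.(2010)]{CCGL10} Cardot, H., Chaouch, M., Goga, C. and Labru\`ere, C. (2010), `Properties of design-based functional principal components analysis', {\it Journal of Statistical Planning and Inference} {\bf 140}, 75--91.

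\bibitem[Chauvet(2014)]{C14} Chauvet, G. (2014), `A note on the consistency of the Narain-Horvitz-Thompson estimator', arXiv:1412.2887.

\bibitem[Delevoye and S\"avje(2020)]{DS20} Delevoye, A. and S\"avje, F. (2020), `Consistency of the Horvitz-Thompson estimator under general sampling and experimental designs', {\it Journal of Statistical Planning and Inference} {\bf 207}, 190--197.

\bibitem[Godambe and Joshi(1965)]{GJ65} Godambe, V. P. and Joshi, V. M. (1965), `Admissibility and Bayes estimation in sampling finite populations. I', {\it The Annals of Mathematical Statistics} {\bf 36}, 1707--1722.

\bibitem[H\'ajek(1964)]{H64} H\'ajek, J. (1964), `Asymptotic theory of rejective sampling with varying probabilities from a finite population', {\it The Annals of Mathematical Statistics} {\bf 35}, 1491--1523.

\bibitem[Hoeffding(1952)]{H52} Hoeffding, W. (1952), `The large-sample power of tests based on permutations of observations', {\it The Annals of Mathematical Statistics} {\bf 23}, 169--192.

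\bibitem[Horvitz and Thompson(1952)]{HT52} Horvitz, D. G. and Thompson, D. J. (1952), `A generalization of sampling without replacement from a finite universe', {\it Journal of the American Statistical Association} {\bf 47}, 663--685.

\bibitem[Isaki and Fuller(1982)]{IF82} Isaki, C. and Fuller, W. (1982), `Survey design under the regression superpopulation model', {\it Journal of the American Statistical Association} {\bf 77}, 89--96.

\bibitem[Kepplinger and Vidyashankar(2025)]{KV25} Kepplinger, D. and Vidyashankar, A. N. (2025), `Minimum Hellinger distance estimators for complex survey designs', arXiv:2510.14055.

\bibitem[Robinson(1982)]{R82} Robinson, P. (1982), `On the convergence of the Horvitz-Thompson estimator', {\it Australian Journal of Statistics} {\bf 24}, 234--238.

\bibitem[Walter and Blum(1979)]{WB79} Walter, G. and Blum, J. (1979), `Probability density estimation using delta sequences', {\it The Annals of Statistics} {\bf 7}, 328--340.

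\bibitem[Ye, Liang and Ahmad(2017)]{YLA17} Ye, S., Liang, Y. and Ahmad, I. A. (2017), `Orthogonal series density estimation for complex surveys', arXiv:1709.06588.
\end{thebibliography}

\end{document}
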